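\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FT}{\mathcal{F}_T}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pr}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\setc}{\mathscr{C}}
\newcommand{\setk}{\mathscr{K}}
\newcommand{\setr}{\mathscr{R}}
\newcommand{\Vb}{\overline{V}}

\begin{document}
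\title{The exact minimax gap in robust utility maximization with intractable claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the robust value in Li, Xu and Zhou's utility maximization problem with an intractable claim can be improved if the investor learns, before trading, how the claim depends on the market. The improvement is the gap between the inf--sup and sup--inf values, which we measure in cash. On an arbitrary probability space carrying the market, and for each utility function, we determine the supremum of this gap over complete Brownian markets, initial endowments and claims with values in $[0,L]$. It is governed by the intervals $(a,b)$ that conditional probabilities given the market are forced to avoid. Its supremum over utility functions equals $L(\sqrt K-1)/(\sqrt K+1)$, where $K$ is the supremum of the ratios $b/a$. When the randomness outside the market is generated by a discrete random variable, closing the gap in all these problems requires two bits of conditional entropy, and an independent geometric variable closes it with exactly two. Below two bits we find the optimal trade-off between entropy and gap. For exponential utility we obtain a second closed formula.
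\end{abstract}

\section{Introduction}

A robust portfolio problem is a game in which an investor chooses a strategy and nature answers with a model. Its value is the most that the investor can guarantee. A basic question is whether she could guarantee more if nature had to announce the model first. For convex families of priors, minimax theorems usually say that she could not; see, e.g., Schied and Wu \cite{SW05}.

Hou and Xu \cite{HX16} introduce a different kind of uncertainty. Their mean--variance investor holds an \emph{intractable claim}, whose distribution is known but whose dependence on the market is not. Li, Xu and Zhou \cite{LXZ23} solve the expected utility version by the quantile formulation. Chen and Xu \cite{CX26} extend it to an $\alpha$-maxmin criterion. Fan and Xu \cite{FX26} treat insurance design, where one dependence structure is the worst for all admissible contracts, so that the order of the moves is immaterial.

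For the investment problem, \cite[Section 2.2]{LXZ23} remarks without proof that the order of the moves cannot be reversed. Nature there chooses a random variable on a fixed probability space, which is only required to contain some randomness outside the market. The robust value does not depend on what this randomness is, but the value of the reversed game does. Two extremes are easy to understand. With no outside randomness, an announced claim can be replicated. With an independent uniform variable, nature can produce every conditional distribution, and the classical theorem of Fan \cite{F53} closes the gap. We claim no novelty for these observations. Our subject is the size of the gap on a general space, where the conditional distributions available to nature need not form a convex set. To our knowledge it has not been determined before.

Call an interval $(a,b)\subseteq[0,1]$ a \emph{hole} if, on some market event of positive probability, no event has its conditional probability given the market in $(a,b)$. Measure the gap by the sure payment at maturity that compensates the investor for moving first. For each utility function, we express the supremum of the gap over markets, endowments and $[0,L]$-valued claims as a finite-dimensional optimization over the holes (Theorem \ref{thm:main}). Taking also the supremum over utility functions gives exactly
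\begin{equation}\label{eq:intro}
L\,\frac{\sqrt K-1}{\sqrt K+1},\qquad K=\sup\Big\{\frac ba:\ (a,b)\text{ is a hole}\Big\},
\end{equation}
with $K=1$ if there is no hole. Moreover, in each fixed market and for each fixed utility function with a finite dual value function, the order of the moves matters for some claim and endowment if and only if there is a hole (Theorem \ref{thm:fixed}).

Suppose the outside randomness is generated by a discrete variable. If its conditional entropy given the market is below two bits, then there is a hole. On the other hand, the waiting time for the first head of an independent fair coin has entropy two and closes the gap for every claim, including those with continuous distributions. For each entropy level below two, a geometric variable minimizes \eqref{eq:intro} (Theorem \ref{thm:entropy}). High entropy alone is not enough. If the outside randomness is an independent Poisson variable, or a die with any finite number of faces, then \eqref{eq:intro} equals the trivial upper bound $L$.

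The upper bound rests on the fact that the investor's first-order condition sees a conditional distribution of the claim through one number, the expected marginal utility. Nature can therefore use conditional distributions with two atoms, and loses only by rounding their weights to the ends of a hole. The splitting into two-point laws with a given mean is the classical one from Skorokhod embedding; two-point martingale couplings are developed by Beiglb\"ock and Juillet \cite{BJ16} and Hobson and Norgilas \cite{HN19}. We combine it with the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW51}. The description of the holes of a discrete variable goes back to Kakeya \cite{K14}. That two bits suffice to simulate any coin is known from Knuth and Yao \cite{KY76}, and Li \cite{L21} combines two-point choices with a geometric variable to construct couplings of small entropy. Limited entropy in finite and repeated games is studied by Gossner and Vieille \cite{GV02} and Valizadeh and Gohari \cite{VG17}.

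Section \ref{sec:form} sets up the two games and defines the gap. Section \ref{sec:red} proves the upper bound. Section \ref{sec:sol} constructs matching examples and derives the main results. Section \ref{sec:exp} treats exponential utility, and Section \ref{sec:con} closes with a consequence for indifference pricing.

\section{Problem Formulation}\label{sec:form}

Let $(\Omega,\FF,\PP)$ be a complete probability space carrying a finite-dimensional Brownian motion $W$. For a fixed $T>0$, let $\FT$ be the $\sigma$-field generated by $W$ on $[0,T]$ and the null sets. Nothing more is assumed about $\FF$. Both $\FT$ and $\FF$ are atomless. We write $L^0_+$ for the set of finite, nonnegative, $\FT$-measurable random variables, $Q_Y$ for the quantile function of $Y$, and $Y\sim Y'$ for equality in law. For $A\in\FF$ we put
\[P_A:=\PP(A\mid\FT).\]

\subsection{Market and investor}

A \emph{market} is a standard complete market driven by $W$, as in \cite[Section 2.1]{LXZ23}. Thus the interest rate is bounded, the volatility matrix is invertible, and the market price of risk is not identically zero and defines an equivalent martingale measure. The market enters our problem only through its pricing kernel $\rho$, which is strictly positive, integrable and $\FT$-measurable. Indeed, every admissible terminal wealth from the endowment $x>0$ belongs to
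\[\seta_x:=\{X\in L^0_+:\ \E[\rho X]\le x\},\]
and every member of $\seta_x$ is dominated by an admissible terminal wealth; see Karatzas and Shreve \cite{KS98}. Conversely, by the martingale representation theorem, every nonconstant, strictly positive, $\FT$-measurable $\rho$ with $\E[\rho]=1$ is the pricing kernel of a market with zero interest rate.

The terms \emph{utility function} and \emph{claim} always refer to objects of the following kind.

\begin{assumption}\label{ass}
The function $u:[0,\infty)\to\mathbb R$ is continuous. It is continuously differentiable on $(0,\infty)$, and $u'$ decreases strictly to $0$. The claim $\pr$ is nonnegative and $\E[u(\pr)]<\infty$.
\end{assumption}

The lower bounded claims of \cite{LXZ23} reduce to this case by translating $\pr$ and the argument of $u$. Only the law of $\pr$ will matter.

\subsection{The minimax gap}

Let $J_0(X):=\inf_{Y\sim\pr}\E[u(X+Y)]$, where $Y$ ranges over $\FF$-measurable random variables. The robust value of \cite{LXZ23} and the value of the reversed game are
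\[V_0(x):=\sup_{X\in\seta_x}J_0(X),\qquad \Vb(x):=\inf_{Y\sim\pr}\ \sup_{X\in\seta_x}\E[u(X+Y)].\]
In the second game the investor knows the joint law of the claim and the market, but still observes only the market. Clearly $V_0\le\Vb$. A sure payment $c$ at time $T$ costs $c\,\E[\rho]$ today, which suggests the following measure of the difference.

\begin{definition}
For a utility function $u$ and $L>0$, the minimax gap $\Gamma(u,L)$ is the infimum of all $c\ge0$ such that
\begin{equation}\label{eq:gap}
\Vb(x)\le V_0\big(x+c\,\E[\rho]\big)
\end{equation}
for every market, every $x>0$ and every claim with values in $[0,L]$.
\end{definition}

Monotonicity of $u$ gives $\Gamma(u,L)\le L$. The probability space will affect $\Gamma$ only through the next notion.

\begin{definition}
An interval $(a,b)$ with $0\le a<b\le1$ is a hole if there is $E\in\FT$ with $\PP(E)>0$ such that
\[\PP\big(E\cap\{a<P_A<b\}\big)=0\quad\text{for all }A\in\FF.\]
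We call $E$ a witness of the hole. For $\delta\ge0$, let
\[K_\delta:=\sup\Big\{\frac{b+\delta}{a+\delta}:\ (a,b)\text{ is a hole}\Big\},\qquad K:=K_0,\]
where $b/0=\infty$, and $K_\delta=1$ if there is no hole.
\end{definition}

There is no hole if $\FF$ is conditionally atomless over $\FT$ in the sense of Delbaen \cite{D20}, that is, if it carries a uniform variable independent of $\FT$. We shall see that the converse fails. Finally, put
\[\gamma(k):=\frac{\sqrt k-1}{\sqrt k+1}\quad(1\le k<\infty),\qquad\gamma(\infty):=1.\]

\section{Two-Point Reduction}\label{sec:red}

In this section we bound $\Gamma(u,L)$ by the value of a deterministic problem involving claims with two values.

\subsection{A deterministic problem}

For $D\in[0,L]$, $s\in[0,1]$, $z\ge0$ and $m>0$, define
\begin{gather*}
d(z):=u(z+D)-u(z),\qquad g_s(z):=s\,u(z)+(1-s)u(z+D)=u(z+D)-s\,d(z),\\
G_D(s,m):=\max_{z\ge0}\{g_s(z)-mz\}.
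\end{gather*}
Here $s$ is the probability of the lower value of the claim and $m$ is the shadow price of wealth. The function $d$ is decreasing, strictly so if $D>0$, and $0\le d\le u(L)-u(0)$. Hence $G_D$ is Lipschitz in $s$ with constant $u(L)-u(0)$. It is finite and convex in $m$, and so jointly continuous.

Let $z_s$ be the unique maximizer in $G_D(s,m)$, and let $I(m)$ be that of $u(z)-mz$ over $z\ge0$. The concave functions $u(z+D)-mz$ and $u(z)-mz$ peak at $(I(m)-D)^+$ and $I(m)$, respectively. Therefore
\begin{equation}\label{eq:range}
(I(m)-D)^+\le z_s\le I(m).
\end{equation}
Adding the inequalities that express the optimality of $z_a$ against $z_b$ and of $z_b$ against $z_a$ gives
\begin{equation}\label{eq:mono}
d(z_b)\le d(z_a)\quad\text{for }a<b.
\end{equation}

For $0\le a\le b\le1$, set
\begin{equation}\label{eq:Lambda}
\Lambda_{u,L}(a,b):=\sup_{D\in[0,L],\ m>0,\ w\in[0,1]}
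\frac{wG_D(b,m)+(1-w)G_D(a,m)-G_D\big(wb+(1-w)a,m\big)}{m}.
\end{equation}
This function of $(a,b)$ is nonnegative and vanishes when $a=b$. It is lower semicontinuous, being a supremum of continuous functions. We write
\[\Lambda^*=\Lambda^*(u,L):=\sup\{\Lambda_{u,L}(a,b):\ (a,b)\text{ is a hole}\},\]
with $\Lambda^*=0$ if there is no hole.

\begin{lemma}\label{lem:det}
For $0\le a<b\le1$, the supremum of $\Lambda_{u,L}(a,b)$ over all utility functions equals $L\gamma(b/a)$. It is approached by smooth bounded utility functions.
\end{lemma}

\begin{proof}
The ratio in \eqref{eq:Lambda} vanishes for $w\in\{0,1\}$. Let $w\in(0,1)$ and $p=wb+(1-w)a$, and put
\[\omega(p):=w(b-p)=(1-w)(p-a)=\frac{(p-a)(b-p)}{b-a}.\]
Since $(p-a)(b-p)/p=a+b-p-ab/p$, we have
\begin{equation}\label{eq:birk}
\sup_{a<p<b}\frac{\omega(p)}p=\frac{(\sqrt b-\sqrt a)^2}{b-a}=\gamma(b/a).
\end{equation}

Write $f_s(z)=g_s(z)-mz$. Optimality of $z_p$ gives $f_p'(z_p)\le0$ and $f_p'(z_p)(z-z_p)\le0$ for all $z\ge0$, with right derivatives if $z_p=0$. In particular $p\,u'(z_p)\le m$, so
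\[\Delta:=u'(z_p)-u'(z_p+D)\in[0,m/p].\]
As $f_s'(z_p)=f_p'(z_p)+(s-p)\Delta$, concavity yields
\[G_D(s,m)=f_s(z_s)\le f_s(z_p)+(s-p)\Delta\,(z_s-z_p).\]
Average this over $s=b$ and $s=a$ with weights $w$ and $1-w$. By \eqref{eq:range},
\[wG_D(b,m)+(1-w)G_D(a,m)-G_D(p,m)\le\omega(p)\Delta\,(z_b-z_a)\le mL\,\frac{\omega(p)}p.\]
Together with \eqref{eq:birk}, this proves the upper bound.

For the lower bound, consider
\begin{equation}\label{eq:soft}
u_0(z):=-(L-z)^+,\qquad u_\eta(z):=-\eta\ln\big(1+e^{(L-z)/\eta}\big),\quad\eta>0.
\end{equation}
Each $u_\eta$ with $\eta>0$ is a smooth bounded utility function, and $0\le u_0-u_\eta\le\eta\ln2$. Hence the function $G_L$ of $u_\eta$ converges, as $\eta\downarrow0$, to
\[\max_{z\ge0}\{-s(L-z)^+-mz\}=-L\min\{s,m\}.\]
With $D=L$ and $m=p$, the ratio in \eqref{eq:Lambda} thus tends to $L(1-w)(p-a)/p=L\omega(p)/p$. We conclude by \eqref{eq:birk}.
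\end{proof}

The extremal function $u_0$ is the expected shortfall criterion of F\"ollmer and Leukert \cite{FL00}. The expression $\gamma$ is also familiar from Birkhoff's contraction theorem \cite{B57}.

\subsection{Rounding conditional probabilities}

A prescribed conditional probability need not belong to any event. The next lemma replaces it by an average of two that do.

\begin{lemma}\label{lem:round}
Let $p$ be $\FT$-measurable with values in $[0,1]$, and let $\ep>0$. There are $A^+,A^-\in\FF$ and $\FT$-measurable random variables $w\in[0,1]$ and $e\ge0$ such that $\E[e]\le\ep$,
\[p=wP_{A^+}+(1-w)P_{A^-},\]
and, almost surely, for all $D\in[0,L]$ and $m>0$,
\[wG_D(P_{A^+},m)+(1-w)G_D(P_{A^-},m)\le G_D(p,m)+m\Lambda^*+e.\]
\end{lemma}

\begin{proof}
The set $\setr=\{P_A:A\in\FF\}$ contains $0$ and $1$. If $s,s'\in\setr$ and $B\in\FT$, then $s\ind_B+s'\ind_{B^c}\in\setr$. In particular, $\setr$ is closed under maxima and minima of pairs. Hence there are $a_n,b_n\in\setr$ with
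\[a_n\uparrow a^*:=\operatorname{ess\,sup}\{s\in\setr:s\le p\},\qquad
b_n\downarrow b^*:=\operatorname{ess\,inf}\{s\in\setr:s\ge p\}.\]
For every $s\in\setr$ we have $s\ind_{\{s\le p\}}\le a^*$ and $s\ind_{\{s\ge p\}}+\ind_{\{s<p\}}\ge b^*$. So $s\notin(a^*,b^*)$ almost surely.

It follows that the event $\{a^*\le a<b\le b^*\}$ is null whenever $(a,b)$ is not a hole. Thus, almost surely, every subinterval of $(a^*,b^*)$ with rational endpoints is a hole. Lower semicontinuity gives $\Lambda_{u,L}(a^*,b^*)\le\Lambda^*$ almost surely.

Take events with $P_{A^-}=a_n$ and $P_{A^+}=b_n$, and put $w=(p-a_n)/(b_n-a_n)$, with $w=0$ if $a_n=b_n$. Replacing $(a_n,b_n)$ by $(a^*,b^*)$ while keeping $w$ moves each of $a_n$, $b_n$ and $p$ by at most $\ep_n:=\max\{a^*-a_n,b_n-b^*\}$. The required inequality therefore holds with $e=2(u(L)-u(0))\ep_n$. By bounded convergence, $\E[e]\le\ep$ for large $n$.
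\end{proof}

\subsection{The upper bound}

We use three published results.
\begin{enumerate}
\item[(A)] (Fan \cite{F53}.) Let $\setc$ be a nonempty convex set and $\setk$ a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:\setc\times\setk\to\mathbb R$ is concave in its first argument and continuous and affine in its second, then $\min_{\setk}\sup_{\setc}\Phi=\sup_{\setc}\min_{\setk}\Phi$.
\item[(B)] (Delbaen and Schachermayer \cite[Lemma A1.1]{DS94}.) If the convex hull of a sequence $(X_k)$ in $L^0_+$ is bounded in probability, then there are $X_k'\in\operatorname{conv}(X_k,X_{k+1},\dots)$ converging almost surely to an element of $L^0_+$.
\item[(C)] (Dvoretzky, Wald and Wolfowitz \cite{DWW51}.) On the atomless space $(\Omega,\FT,\PP)$, let $\tau_1,\dots,\tau_N\ge0$ be random variables with sum $1$, and let finitely many integrable random variables $f$ be given. There is an $\FT$-measurable partition $B_1,\dots,B_N$ with $\E[\ind_{B_h}f]=\E[\tau_hf]$ for every $h$ and every given $f$.
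\end{enumerate}

Completeness of the market is not needed for the upper bound, so we state it for a general set of payoffs. It applies to $\seta_x$, which is bounded in probability because $\rho>0$.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\setc\subseteq L^0_+$ be nonempty, convex and bounded in probability. For every claim with values in $[0,L]$,
\begin{equation}\label{eq:upper}
\inf_{Y\sim\pr}\ \sup_{X\in\setc}\E[u(X+Y)]\le\sup_{X\in\setc}J_0(X+\Lambda^*).
\end{equation}
If there is no hole, this holds with $\Lambda^*=0$ for unbounded claims as well.
\end{proposition}

\begin{proof}
Normalize $u(0)=0$, so that $u$ is nonnegative and subadditive.

\emph{Step 1: reductions.} Since $\FF$ is atomless, every $Y\sim\pr$ can be written as $Q_\pr(U)$ with $U$ uniform; see, e.g., Xu \cite{X14}. For another claim $\pr'$, put $Y'=Q_{\pr'}(U)$. Concavity gives $|u(X+Y)-u(X+Y')|\le|u(Y)-u(Y')|$ for all $X\ge0$. Hence replacing $\pr$ by $\pr'$ changes each side of \eqref{eq:upper} by at most
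\[\int_0^1\big|u(Q_\pr(t))-u(Q_{\pr'}(t))\big|\,dt.\]
For $\pr'=\min\{k,2^{-k}\lfloor2^k\pr\rfloor\}$ this tends to $0$ as $k\to\infty$, by dominated convergence. For both assertions we may therefore assume that $\pr$ takes finitely many values $0\le y_1<\dots<y_n\le L$.

Fix $c>\Lambda^*$, and let $\setc'=\setc+c$ and $v=\sup_{X\in\setc'}J_0(X)$. Since $J_0(X+c)\le J_0(X+\Lambda^*)+u(c-\Lambda^*)$, it suffices to bound the left side of \eqref{eq:upper} by $v$. We may assume $v<\infty$. Then $u(X+y_i)\le u(X)+u(L)$ is integrable for all $X\in\setc'$.

\emph{Step 2: a relaxed adversary and a shadow price.} Let $\setk$ be the set of vectors $\kappa\in L^\infty(\FT)^n$ with $\kappa_i\ge0$, $\sum_i\kappa_i=1$ and $\E[\kappa_i]=\PP(\pr=y_i)$. It is convex and weak$^*$ compact. Put
\[\Phi(X,\kappa):=\E\Big[\sum_i\kappa_i\,u(X+y_i)\Big].\]
Every $Y\sim\pr$ gives an element $\kappa_i=P_{\{Y=y_i\}}$ of $\setk$, so $\min_{\setk}\Phi(X,\cdot)\le J_0(X)$. By (A), there is $\kappa\in\setk$ such that
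\[v':=\sup_{X\in\setc'}\E[\varphi(X)]\le v,\qquad\text{where }\varphi(z):=\sum_i\kappa_i\,u(z+y_i).\]

By (B) and concavity, some maximizing sequence $X_k\in\setc'$ converges almost surely to a finite $X^*\ge c>0$. Fatou's lemma shows that $\varphi(X^*)$ is integrable. Define
\[m:=\varphi'(X^*)\in(0,u'(c)].\]
Then $mX^*\le\varphi(X^*)$ is integrable too.

For $X\in\setc'$ and $t\in(0,1)$, the random variable $\varphi((1-t)X_k+tX)-(1-t)\varphi(X_k)$ is nonnegative. Its expectation is at most $v'-(1-t)\E[\varphi(X_k)]$, which tends to $tv'$. Fatou's lemma and division by $t$ give
\[\E\Big[\varphi(X^*)+\frac{\varphi(X^*+t(X-X^*))-\varphi(X^*)}t\Big]\le v'.\]
The integrand is at least $\varphi(X)\ge0$ and increases as $t\downarrow0$. By monotone convergence,
\begin{equation}\label{eq:support}
\E\big[\varphi(X^*)+m(X-X^*)\big]\le v\quad\text{for all }X\in\setc'.
\end{equation}

\emph{Step 3: splitting into two-point laws.} Let $\mu_i=u'(X^*+y_i)$. Then $\mu_1>\dots>\mu_n$ and $\sum_i\kappa_i\mu_i=m$, so
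\[S:=\sum_i\kappa_i(\mu_i-m)^+=\sum_j\kappa_j(m-\mu_j)^+.\]
For $i<j$, on the event $\{S>0,\ \mu_i>m>\mu_j\}$ put
\[t_{ij}=\frac{\kappa_i\kappa_j(\mu_i-\mu_j)}S,\qquad p_{ij}=\frac{m-\mu_j}{\mu_i-\mu_j},\]
and elsewhere put $t_{ij}=0$ and $p_{ij}=1$. Also let $t_{ii}=\kappa_i\ind_{\{\mu_i=m\}}$ and $p_{ii}=1$. Writing $\delta_y$ for the unit mass at $y$, we have
\begin{equation}\label{eq:split}
\sum_{i\le j}t_{ij}\big(p_{ij}\delta_{y_i}+(1-p_{ij})\delta_{y_j}\big)=\sum_i\kappa_i\delta_{y_i}.
\end{equation}
Indeed, if $S>0$ and $\mu_i>m$, the left side gives $y_i$ the mass $\kappa_i\sum_j\kappa_j(m-\mu_j)^+/S=\kappa_i$. The case $\mu_i<m$ is symmetric, and the case $\mu_i=m$ is immediate. If $S=0$, then $\kappa_i=0$ unless $\mu_i=m$. In particular, $\sum_{i\le j}t_{ij}=1$.

On $\{t_{ij}>0\}$ we have $p_{ij}\mu_i+(1-p_{ij})\mu_j=m$. This says that the maximum in $G_{y_j-y_i}(p_{ij},m)$ is attained at $X^*+y_i$. By \eqref{eq:split},
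\begin{equation}\label{eq:sum}
\sum_{i\le j}t_{ij}\big(G_{y_j-y_i}(p_{ij},m)+my_i\big)=\varphi(X^*)-mX^*.
\end{equation}

\emph{Step 4: rounding.} Fix $\ep>0$ and apply Lemma \ref{lem:round} to each $p_{ij}$, obtaining $A^\pm_{ij}$, $w_{ij}$ and $e_{ij}$. For an index $h=(i,j,\pm)$, let $Y_h$ equal $y_i$ on $A^\pm_{ij}$ and $y_j$ elsewhere. Put
\[\tau_{(i,j,+)}=t_{ij}w_{ij},\qquad\tau_{(i,j,-)}=t_{ij}(1-w_{ij}),\qquad
\Psi_h=G_{y_j-y_i}(P_{A^\pm_{ij}},m)+my_i.\]
The $\tau_h$ sum to $1$. Each $\Psi_h$ is nonnegative and integrable, because $m$ is bounded and
\[g_s(z)-mz\le u(L)+\varphi(z)-mz\le u(L)+\varphi(X^*)-mX^*.\]
By the definition of $G$,
\begin{equation}\label{eq:fenchel}
\E[u(X+Y_h)\mid\FT]\le\Psi_h+mX\quad\text{for all }X\in L^0_+.
\end{equation}
Lemma \ref{lem:round}, \eqref{eq:split} and \eqref{eq:sum} give
\begin{equation}\label{eq:mixed}
\sum_h\tau_hP_{\{Y_h=y_l\}}=\kappa_l\quad(1\le l\le n),\qquad
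\sum_h\tau_h\Psi_h\le\varphi(X^*)-mX^*+mc+\sum_{i\le j}e_{ij}.
\end{equation}

\emph{Step 5: purification.} Apply (C) to the weights $\tau_h$ and all the random variables $P_{\{Y_h=y_l\}}$ and $\Psi_h$. With the resulting partition, define $Y=\sum_h\ind_{B_h}Y_h$. The first part of \eqref{eq:mixed} shows that $\PP(Y=y_l)=\E[\kappa_l]$, so $Y\sim\pr$. For every $X\in\setc$, it follows from \eqref{eq:fenchel}, \eqref{eq:mixed} and \eqref{eq:support} that
\[\E[u(X+Y)]\le\E\Big[\sum_h\tau_h\Psi_h+mX\Big]\le\E\big[\varphi(X^*)+m(X+c-X^*)\big]+n^2\ep\le v+n^2\ep.\]
Letting $\ep\downarrow0$ finishes the proof.
\end{proof}

\section{Solution}\label{sec:sol}

We now show that the upper bound cannot be lowered. All our examples use a claim with two values, $0$ and $D>0$. For such a claim and any $Y\sim\pr$,
\begin{equation}\label{eq:twopoint}
\E[u(X+Y)]=\E[g_s(X)],\qquad\text{where }s=P_{\{Y=0\}}.
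\end{equation}
When nature moves second, holes do not restrict her:
\begin{equation}\label{eq:second}
J_0(X)\le\E[g_s(X)]\quad\text{for every $\FT$-measurable $s\in[0,1]$ with }\E[s]=\PP(\pr=0).
\end{equation}
To see this, use (C) to find $B\in\FT$ with $\PP(B)=\E[s]$ and $\E[\ind_Bd(X)]=\E[s\,d(X)]$, and take $Y=D\ind_{B^c}$.

\subsection{The exact gap}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $(a,b)$ be a hole and let $0\le c<\Lambda_{u,L}(a,b)$. There are a market with zero interest rate, a claim with two values in $[0,L]$, and $x>0$ such that $\Vb(x)>V_0(x+c)$.
\end{proposition}

\begin{proof}
Choose $D$, $m$ and $w$ for which the ratio in \eqref{eq:Lambda}, denoted by $\ell$, exceeds $c$. Then $D>0$ and $0<w<1$. Let $p=wb+(1-w)a$. Let $E$ be a witness of the hole; passing to a subset, we may assume $\PP(E)<1$.

Take $Z>\max\{z_a,z_b\}$ so large that $m':=u'(Z+D)<m$. Then $G_D(0,m')=u(Z+D)-m'Z$. Define the market, the claim and the endowment by
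\begin{gather*}
\lambda=m\PP(E)+m'\PP(E^c),\qquad\lambda\rho=m\ind_E+m'\ind_{E^c},\\
\PP(\pr=0)=1-\PP(\pr=D)=p\,\PP(E),\\
\lambda x=m\PP(E)\big(wz_b+(1-w)z_a\big)+m'\PP(E^c)Z.
\end{gather*}
Applying \eqref{eq:second} with $s=p\ind_E$ gives
\begin{equation}\label{eq:low1}
V_0(x+c)\le\PP(E)G_D(p,m)+\PP(E^c)G_D(0,m')+\lambda(x+c).
\end{equation}

Now let $Y\sim\pr$ be announced, and put $s=P_{\{Y=0\}}$. Since $\FT$ is atomless, there is an $\FT$-measurable $B\subseteq E$ with $\PP(B)=w\PP(E)$ that either contains $E\cap\{s\ge b\}$ or is contained in it. In both cases
\begin{equation}\label{eq:low2}
\E[s\ind_{E\setminus B}]\le(1-w)a\,\PP(E).
\end{equation}
In the first case this holds because the hole forces $s\le a$ on $E\setminus B$. In the second, the left side is at most $\E[s]-b\PP(B)=(p-wb)\PP(E)$.

The payoff $X=z_b\ind_B+z_a\ind_{E\setminus B}+Z\ind_{E^c}$ costs exactly $x$. It satisfies
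\[d(X)\le d(z_b)+\big(d(z_a)-d(z_b)\big)\ind_{E\setminus B}.\]
Hence, by \eqref{eq:mono} and \eqref{eq:low2},
\[\E[s\,d(X)]\le\PP(E)\big(wb\,d(z_b)+(1-w)a\,d(z_a)\big).\]
Substituting this into \eqref{eq:twopoint} gives a bound that does not depend on $Y$:
\begin{align*}
\Vb(x)&\ge\PP(E)\big(wg_b(z_b)+(1-w)g_a(z_a)\big)+\PP(E^c)u(Z+D)\\
&=\PP(E)\big(G_D(p,m)+m\ell\big)+\PP(E^c)G_D(0,m')+\lambda x.
\end{align*}
Comparison with \eqref{eq:low1} yields $\Vb(x)-V_0(x+c)\ge m\ell\,\PP(E)-\lambda c$. As $Z\to\infty$, we have $\lambda\to m\PP(E)$, so this is positive for large $Z$.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}[Exact minimax gap]\label{thm:main}
For every utility function $u$ and every $L>0$,
\[\Gamma(u,L)=\Lambda^*(u,L),\]
and \eqref{eq:gap} holds with $c=\Gamma(u,L)$. The value of $\Gamma(u,L)$ is unchanged if only two-valued claims are allowed. Moreover,
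\[\sup_u\Gamma(u,L)=L\,\gamma(K),\]
and this supremum is approached by smooth bounded utility functions.
\end{theorem}

\begin{proof}
Since $\seta_x+\Lambda^*\subseteq\seta_{x+\Lambda^*\E[\rho]}$, Proposition \ref{prop:upper} gives \eqref{eq:gap} with $c=\Lambda^*$. By Proposition \ref{prop:lower}, each smaller $c\ge0$ fails for a two-valued claim. For the last assertion, interchange the suprema over utility functions and over holes, and apply Lemma \ref{lem:det}.
\end{proof}

\begin{remark}\label{rem:BS}
If $u$ is bounded and $\Omega$ is a witness of the hole, then Proposition \ref{prop:lower} holds with a Black--Scholes market. Repeat its construction of the claim and the payoffs with $E=\Omega$. Put $x_0=wz_b+(1-w)z_a$ and take $N>\max\{z_a,z_b\}$. Consider a Black--Scholes market with zero interest rate, and let $\ep=\E|\rho-1|$. The informed investor's payoffs cost at most $x:=x_0+N\ep$, so
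\[\Vb(x)\ge G_D(p,m)+m\ell+mx_0.\]
Every $X\in\seta_{x+c}$ has $\E[\min\{X,N\}]\le x_0+c+2N\ep$, so \eqref{eq:second} gives
\[V_0(x+c)\le G_D(p,m)+m(x_0+c+2N\ep)+u(\infty)-u(N).\]
It remains to take $N$ large and then the market price of risk small, which makes $\ep$ small.
\end{remark}

\subsection{Discrete randomness and entropy}

In this subsection $\FF$ is generated by $\FT$ and a random variable $\xi$ with countably many values. Every $A\in\FF$ then has the form $\bigcup_i(B_i\cap\{\xi=i\})$ with $B_i\in\FT$. Consequently,
\begin{equation}\label{eq:subsum}
P_A=\sum_i\ind_{B_i}P_{\{\xi=i\}}
\end{equation}
is a subsum of the conditional probabilities of $\xi$. The next lemma uses Kakeya's greedy argument \cite{K14}.

\begin{lemma}\label{lem:kakeya}
Suppose $\xi$ is independent of $\FT$. Let $q_1\ge q_2\ge\cdots$ be the finite or infinite list of its positive probabilities, and let $r_n=\sum_{i>n}q_i$. The holes are the open subintervals of $[0,1]$ containing no subsum of $(q_n)$, and $\Omega$ is a witness of each. Moreover,
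\[K_\delta=\max\Big\{1,\ \sup_n\frac{q_n+\delta}{r_n+\delta}\Big\}\quad\text{for all }\delta\ge0.\]
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:subsum} and the fact that every subsum equals $P_A$ for some $A\in\sigma(\xi)$. A subsum is at least $q_n$ if it uses one of the first $n$ terms, and at most $r_n$ otherwise. So $(r_n,q_n)$ is a hole whenever $r_n<q_n$.

Conversely, let $(a,b)$ be a hole and fix $t\in(a,b)$. Go through $q_1,q_2,\dots$, accepting a term if the sum of the accepted terms stays at most $t$. Let $\sigma_n$ be this sum after $n$ steps, with $\sigma_0=0$, and let $\sigma$ be the final sum. Since $\sigma\le t$ is a subsum, $\sigma\le a$.

Some term is rejected because $t<1$. Every rejected term exceeds $t-\sigma>0$, so there is a last one, say $q_n$. Then $\sigma_{n-1}+r_n=\sigma\le a$. The subsum $\sigma_{n-1}+q_n$ exceeds $t$ and is therefore at least $b$. Hence $q_n>r_n$ and
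\[\frac{b+\delta}{a+\delta}\le\frac{\sigma_{n-1}+q_n+\delta}{\sigma_{n-1}+r_n+\delta}\le\frac{q_n+\delta}{r_n+\delta}.\qedhere\]
\end{proof}

For example, $K=\infty$ if $\xi$ is independent of $\FT$ and is either finitely valued or Poisson.

Without assuming independence, define the conditional entropy in bits by
\[H:=\E\Big[-\sum_iP_{\{\xi=i\}}\log_2P_{\{\xi=i\}}\Big].\]
Let $h_2(s)=-s\log_2s-(1-s)\log_2(1-s)$, and put
\[h(k):=\frac{k+1}k\,h_2\Big(\frac k{k+1}\Big)=\frac{(k+1)\log_2(k+1)-k\log_2k}k,\qquad h(\infty):=0.\]
By strict concavity, $h_2(s)/s$ is strictly decreasing. So $h$ decreases continuously and strictly from $h(1)=2$ to $0$.

\begin{theorem}[Entropy and the gap]\label{thm:entropy}
Suppose $\FF$ is generated by $\FT$ and a countably valued $\xi$, and let $k\in[1,\infty)$. If $H\le h(k)$, then
\[\sup_u\Gamma(u,L)\ge L\gamma(k).\]
Both inequalities are equalities when $\xi$ is independent of $\FT$ and $\PP(\xi=n)=k(k+1)^{-n}$ for $n\ge1$. In particular, there is a hole whenever $H<2$, whereas an independent $\xi$ with $\PP(\xi=n)=2^{-n}$ has $H=2$ and leaves no hole.
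\end{theorem}

\begin{proof}
We show that $H\ge h(K)$; the first assertion then follows from Theorem \ref{thm:main}. We may assume $K<\infty$. Let $q_1\ge q_2\ge\cdots$ be the decreasing rearrangement of the random variables $P_{\{\xi=i\}}$, and let $r_n=\sum_{i>n}q_i$. These are $\FT$-measurable. By \eqref{eq:subsum}, every $P_A$ avoids $(r_n,q_n)$ almost surely.

An interval $(a,b)$ with rational endpoints and $b>Ka$ is not a hole, so $\{r_n\le a<b\le q_n\}$ is null. Therefore $q_n\le Kr_n$ almost surely for all $n$. By induction all $q_n$ are positive, and
\[s_n:=\frac{q_n}{r_{n-1}}=\frac{q_n}{q_n+r_n}\le\frac K{K+1}.\]
Sum the identity $r_{n-1}h_2(s_n)=-q_n\log_2q_n-r_n\log_2r_n+r_{n-1}\log_2r_{n-1}$ over $n$. Since $r_0=1$ and $r_n\to0$, we get
\[-\sum_nq_n\log_2q_n=\sum_nq_n\frac{h_2(s_n)}{s_n}\ge h(K).\]
Taking expectations proves $H\ge h(K)$.

For the geometric variable, $r_n=(k+1)^{-n}$ and $s_n=k/(k+1)$. Thus $H=h(k)$, and $K=k$ by Lemma \ref{lem:kakeya}. The last sentence of the theorem follows because $h(1)=2$, and $K=1$ exactly when there is no hole.
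\end{proof}

For instance, with at most $h(4)\approx0.902$ bits, the smallest possible value of $\sup_u\Gamma(u,L)$ is $L/3$.

\subsection{A fixed market}

The definition of $\Gamma$ allows the market to vary. We return to a general $\FF$ and show that a hole also produces a gap when the market and the utility function are given. Let $\widetilde u(m)=\max_{z\ge0}\{u(z)-mz\}$. We use the condition of Kramkov and Schachermayer \cite{KrS03} that the dual value function is finite:
\begin{equation}\label{eq:dual}
\E[\widetilde u(\lambda\rho)]<\infty\quad\text{for all }\lambda>0.
\end{equation}
It holds for bounded $u$ in every market, and for $u(z)=z^\beta$, $0<\beta<1$, in a Black--Scholes market.

\begin{theorem}[Criterion for a gap]\label{thm:fixed}
Fix a market and a utility function.
\begin{enumerate}
\item[(1)] If there is no hole, then $\Vb(x)=V_0(x)$ for every claim and every $x>0$.
\item[(2)] If there is a hole and \eqref{eq:dual} holds, then for every $D>0$ there are a claim with values in $\{0,D\}$ and $x>0$ such that $\Vb(x)>V_0(x)$.
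\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is contained in Proposition \ref{prop:upper}. For part (2), let $(a,b)$ be a hole with witness $E$, and choose $a<a'<b'<b$. Put $m_s=g_s'(1)$, so that $m_s=m_0+s\Delta$ with $\Delta=u'(1)-u'(1+D)>0$. The intervals $(m_{a'}/\lambda,m_{b'}/\lambda)$ with rational $\lambda>0$ cover $(0,\infty)$. We can thus fix $\lambda$ such that
\[E':=E\cap\{m_{a'}<\lambda\rho<m_{b'}\}\]
has positive probability. Define
\[M=\{m_0\le\lambda\rho\le m_1\},\qquad p=\min\big\{(\lambda\rho-m_0)^+/\Delta,\,1\big\},\]
and let $X^*$ maximize $g_p(z)-\lambda\rho z$ over $z\ge0$. On $M$ we have $X^*=1$. Off $M$, either $p=1$ and $X^*<1$, or $p=0$ and $X^*>1$.

By \eqref{eq:range}, $X^*\le I(\lambda\rho)$. Also $\widetilde u(m/2)\ge\widetilde u(m)+mI(m)/2\ge u(0)+mI(m)/2$. So \eqref{eq:dual} shows that $x:=\E[\rho X^*]>0$ and $v:=\E[g_p(X^*)]$ are finite. Let $\PP(\pr=0)=1-\PP(\pr=D)=\E[p]$. By \eqref{eq:second} and the definition of $X^*$, we have $V_0(x)\le v$.

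Suppose $\Vb(x)\le v$. Choose $Y_n\sim\pr$ with $\sup_{X\in\seta_x}\E[u(X+Y_n)]\le v+1/n$, and put $e_n=P_{\{Y_n=0\}}-p$. Since $\E[e_n]=0$, the description of $p$ and $X^*$ off $M$ gives
\[\E[u(X^*+Y_n)]-v=-\E\big[e_n(d(X^*)-d(1))\big]=\E\big[|e_n|\,|d(X^*)-d(1)|\big].\]
This quantity lies in $[0,1/n]$. As $d$ is strictly decreasing, $e_n\ind_{M^c}\to0$ in probability. Hence $\E[e_n\ind_M]=-\E[e_n\ind_{M^c}]\to0$. On the other hand, $p\in(a',b')$ on $E'\subseteq M$, so the hole forces
\[\E[|e_n|\ind_M]\ge\eta:=\PP(E')\min\{a'-a,b-b'\}>0.\]

Let $Z_n=(\operatorname{sgn}e_n-c_n)\ind_M$, with the constant $c_n\in[-1,1]$ chosen so that $\E[\rho Z_n]=0$. For $0<t\le1/4$, the payoff $X^*+tZ_n$ belongs to $\seta_x$. On $M$ we have $g'_{p+e_n}(1)=\lambda\rho+\Delta e_n$. Differentiability of $u$ at $1$ and $1+D$ therefore gives, with an error term uniform in $n$,
\[\E[u(X^*+tZ_n+Y_n)]\ge v+t\Delta\,\E[e_nZ_n]-o(t)\ge v+t\Delta\big(\eta-|\E[e_n\ind_M]|\big)-o(t).\]
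Letting $n\to\infty$ yields $0\ge t\Delta\eta-o(t)$, which is false for small $t$. Thus $\Vb(x)>v\ge V_0(x)$.
\end{proof}

For a die or a Poisson variable, every market exhibits the full gap $L$.

\begin{proposition}\label{prop:full}
Suppose $\FF$ is generated by $\FT$ and an independent, countably valued $\xi$, and $K=\infty$. For every market and every $c\in[0,L)$, there are a smooth bounded utility function, a claim with values in $\{0,L\}$ and $x>0$ such that $\Vb(x)>V_0(x+c\,\E[\rho])$.
\end{proposition}

\begin{proof}
Dividing $\rho$ and the endowments by $\E[\rho]$, we may assume $\E[\rho]=1$. Fix $x>0$ with $x+c<L$. Choose holes $(a_n,b_n)$ and numbers $p_n>0$ with $a_n/p_n\to0$ and $p_n/b_n\to0$. Let
\[s_n=\min\{p_n\rho,1\},\qquad\beta_n=\E[s_n],\]
so that $\beta_n\le p_n$ and $\beta_n/p_n\to1$. Let the claim equal $0$ with probability $\beta_n$ and $L$ otherwise.

First use the function $u_0$ of \eqref{eq:soft}, for which \eqref{eq:twopoint} and \eqref{eq:second} remain valid. Every $X\in\seta_{x+c}$ satisfies
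\[J_0(X)\le-\E[s_n(L-X)^+]\le-L\beta_n+p_n(x+c).\]
For $Y\sim\pr$, the event $B=\{P_{\{Y=0\}}\ge b_n\}$ has probability at most $p_n/b_n$. Since $\rho$ is integrable, $L\ind_B\in\seta_x$ for all large $n$, uniformly in $Y$. Off $B$ we have $P_{\{Y=0\}}\le a_n$ by Lemma \ref{lem:kakeya}, so $\Vb(x)\ge-La_n$.

Dividing the two bounds by $p_n$ shows that $\Vb(x)>V_0(x+c)$ for large $n$. Fix such an $n$. Replacing $u_0$ by $u_\eta$ changes each value by at most $\eta\ln2$, so the strict inequality persists for small $\eta$.
\end{proof}

\section{The Case of Exponential Utility}\label{sec:exp}

For exponential utility the supremum in \eqref{eq:Lambda} can be computed. For $k>1$, let
\begin{equation}\label{eq:specht}
\Sigma(k):=\max_{0\le w\le1}\big\{\ln(1+w(k-1))-w\ln k\big\}=\frac{\ln k}{k-1}-1-\ln\frac{\ln k}{k-1},
\end{equation}
and let $\Sigma(1)=0$. The maximum is attained at $w=1/\ln k-1/(k-1)$. The function $\Sigma$ is the logarithm of Specht's ratio \cite{S60}. It is continuous and increasing, and $\Sigma(k)/(k-1)^2\to1/8$ as $k\downarrow1$.

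\begin{theorem}\label{thm:exp}
Let $u(z)=-e^{-\alpha z}$ with $\alpha>0$, and let $\delta=1/(e^{\alpha L}-1)$. Then
\[\Gamma(u,L)=\alpha^{-1}\,\Sigma(K_\delta).\]
\end{theorem}

\begin{proof}
Put $M_s=s+(1-s)e^{-\alpha D}$. Then $g_s(z)=-M_se^{-\alpha z}$ and $G_D(s,m)=\psi(M_s)$, where
\[\psi(y)=\begin{cases}-y,&y\le m/\alpha,\\[1mm]-\dfrac m\alpha\Big(1+\ln\dfrac{\alpha y}m\Big),&y\ge m/\alpha.\end{cases}\]
The function $\psi(y)+(m/\alpha)\ln y$ has the decreasing derivative $(m/(\alpha y)-1)^+$, so it is concave. Hence the ratio in \eqref{eq:Lambda} is at most
\[\alpha^{-1}\big(\ln(wM_b+(1-w)M_a)-w\ln M_b-(1-w)\ln M_a\big),\]
with equality when $m\le\alpha e^{-\alpha D}$. The maximum over $w$ is $\alpha^{-1}\Sigma(M_b/M_a)$. Finally,
\[\frac{M_b}{M_a}=\frac{1+b(e^{\alpha D}-1)}{1+a(e^{\alpha D}-1)}\]
increases with $D$ and equals $(b+\delta)/(a+\delta)$ at $D=L$. Take the supremum over holes and apply Theorem \ref{thm:main}.
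\end{proof}

Unlike the supremum over all utility functions, this gap becomes small for a fair die with many faces. It is much smaller for a suitably loaded die.

\begin{corollary}
Let $u(z)=-e^{-\alpha z}$, and let $\FF$ be generated by $\FT$ and an independent $\xi$ with $N$ values. If $\xi$ is uniform, then
\[\Gamma(u,L)=\frac1\alpha\,\Sigma\Big(1+\frac{e^{\alpha L}-1}N\Big)=\frac{(e^{\alpha L}-1)^2}{8\alpha N^2}\,(1+o(1))\quad\text{as }N\to\infty.\]
The infimum $\Gamma_N$ of $\Gamma(u,L)$ over all laws of $\xi$ with $N$ values satisfies
\[\frac1\alpha\,\Sigma\big(e^{\alpha L/(2^N-1)}\big)\le\Gamma_N\le\frac1\alpha\,\Sigma\Big(1+\frac{e^{\alpha L}-1}{2^N-1}\Big).\]
In particular, $\Gamma_N$ is of exact order $4^{-N}$ for fixed $\alpha$ and $L$.
\end{corollary}

\begin{proof}
For a uniform $\xi$ the subsums are the multiples of $1/N$ in $[0,1]$, so $K_\delta=1+1/(N\delta)$. The probabilities $2^{i-1}/(2^N-1)$, $1\le i\le N$, have as subsums the multiples of $1/(2^N-1)$, which gives the upper bound on $\Gamma_N$. For any law there are at most $2^N-1$ holes between consecutive subsums. Their ratios $(b+\delta)/(a+\delta)$ have product $(1+\delta)/\delta=e^{\alpha L}$, so $K_\delta\ge e^{\alpha L/(2^N-1)}$.
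\end{proof}

By Remark \ref{rem:BS}, the corollary remains true if only Black--Scholes markets are allowed in the definition of $\Gamma$.

\section{Concluding Remarks}\label{sec:con}

We have determined how much an investor with a bounded intractable claim can gain, at most, when nature must announce the dependence first. The answer depends on the probability space only through its holes, and two-valued claims are extremal.

The result also bounds the error in reading the indifference price of \cite{LXZ23} as the lowest classical indifference price. Suppose the value function $V_{\mathrm{EU}}$ without the claim is finite, so that $V_0$ is finite and strictly increasing \cite[Section 3.2]{LXZ23}. Let $\pr$ take values in $[0,L]$, and let $p<x$ solve $V_0(x-p)=V_{\mathrm{EU}}(x)$. For $Y\sim\pr$, let $p_Y$ be the supremum of all $q<x$ with $\sup_{X\in\seta_{x-q}}\E[u(X+Y)]\ge V_{\mathrm{EU}}(x)$. Then
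\[p\le\inf_{Y\sim\pr}p_Y\le p+\Gamma(u,L)\,\E[\rho].\]
The first inequality is immediate. For the second, any $q<x$ above the right side satisfies $\Vb(x-q)<V_0(x-p)$ by Theorem \ref{thm:main}, so $p_Y\le q$ for some $Y$.

Two questions are not settled here. We have not studied when the infimum defining $\Vb$ is attained. Also, for a fixed market and $1<K<\infty$, the supremum of the gap over utility functions, endowments and $[0,L]$-valued claims is at most $L\gamma(K)$, and a strict gap occurs by Theorem \ref{thm:fixed}, but we do not know the exact value.

\end{document}
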